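# Saddle Avoidance in Parallel Gradient Distribution: Separating Laws and a Sharp Forcing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Mangasarian's parallel gradient distribution theorem, each of $k$ processors lowers a function $f$ on its own subspace by a method of its choice, the best point is kept, and every accumulation point is stationary. We determine when this conclusion can be raised to second order stationarity while the processors remain free. Let $k\ge2$, and draw the orthogonal decomposition into subspaces independently at each iteration. Suppose that $f$ is $C^2$ and that each processor's decrease is at least proportional to the squared norms of its portion of the gradient and of its step. If the law of the decomposition separates every pair of orthogonal vectors, then almost surely the algorithm stops at a stationary point or has only second order stationary accumulation points. For every other law this fails on some quadratic function. No partition of the variables, fixed or random, is separating. One random Householder reflection is, and it uses the least possible number of parameters. With this reflection, a $C^3$ Morse function, a bounded level set and a nonstationary starting point, no condition on step lengths is needed. The whole sequence then converges almost surely to a local minimizer if the forcing functions are at least of order $t^2/(\log\log(1/t))^\beta$ near zero, with $\beta<1$. For $\beta=1$ this is false.

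## 1 Introduction

We consider parallel methods for the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable and need not be convex. In parallel gradient distribution [12], the variables are divided among $k$ processors. Each must lower $f$ by at least a forcing function of the norm of its portion of the gradient, and the next iterate is at least as good as the best of the $k$ points. The fundamental result [12, Corollary 3.1 and Theorem 3.2] is that every accumulation point is stationary. Its strength is that the processors may use different methods, for any number of steps. Its weakness is that the accumulation point may be a saddle. Our aim is to remove the weakness and keep the strength. To do so we randomize only the subspaces assigned to the processors.

The extensions of [12] in [8, 9, 17] also give first order conclusions for nonconvex $f$. Avoidance of strict saddles is known for particular iterations. Lee et al. [11] treat gradient and cyclic block methods with small fixed stepsizes, from almost every starting point. Muşat and Boumal treat a modified Armijo rule [13] and vanishing stepsizes [14]. They explain in [13] why adaptive rules obstruct the usual center-stable manifold argument. Other results use noise in the step [6, 10, 15], and Qiu et al. [16] dispense with the usual excitation assumption on that noise. The closest work is on randomized coordinate gradient descent. Chen, Li and Lu [4] exclude nondegenerate saddles from every starting point that is not a strict saddle, using small random stepsizes and a further condition on the Hessian. Chen, Li and Li [3] use a small fixed stepsize and almost every starting point.

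Here no iteration map is given. After seeing its subspace, a processor may choose any step that gives enough decrease, even one designed to approach a saddle. Our main theorem holds from every starting point and covers degenerate and nonisolated saddles. To our knowledge, neither an avoidance theorem of this generality nor the two converse results below were known. Our theorems need rotated subspaces, so they do not contain the coordinate results of [3, 4, 11]. We prove that rotation is unavoidable when the processors are free.

Several ingredients are borrowed. Decompositions other than coordinate blocks appear in a referee's remark in [12] and in [9]. Our decrease conditions are of the standard kind used in [1, 2]. The function $W$ of Section 2 is an instability function in the sense of Chetaev [5], and related energy arguments for linearized coordinate descent appear in [4, 11].

The paper is organized as follows. In Section 2 we prove a serial result, Theorem 2.1, for random sequences satisfying a decrease condition and a direction condition. Section 3 contains the parallel results. Theorem 3.1 characterizes the laws that exclude strict saddles as accumulation points of nonterminating runs, under a quadratic decrease condition. Corollary 3.1 allows other steps at all but a random fraction of the iterations. Proposition 3.1 shows that one random reflection suffices and is minimal. Theorem 3.2 uses this reflection to obtain convergence to a local minimizer of a $C^3$ Morse function with a bounded level set. It imposes on the processors only the forcing condition of [12], with a lower bound on the forcing functions. Theorem 3.3 shows that the exponent in this bound is sharp. Section 4 concludes.

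We end with notation. The two norm and its operator norm are written $\|\cdot\|$. For a sequence $\{x_i\}$,

$$g_i=\nabla f(x_i),\quad s_i=x_{i+1}-x_i,\quad \Delta_i=f(x_i)-f(x_{i+1}),\quad t_i=\|g_i\|+\|s_i\|.$$

A sequence terminates when $g_i=0$, and we then put $s_j=0$ for $j\ge i$. A *strict saddle* is a stationary point at which the Hessian has a negative eigenvalue. A *pair* $(w,w')$ always consists of two orthonormal vectors. A *forcing function* is a continuous $\sigma:[0,\infty)\to[0,\infty)$ that vanishes exactly at zero. Random sequences are adapted to a filtration $\{\mathcal F_i\}$. We use Lévy's lemma [18, Theorem 12.15]: if $\{\mathcal G_j\}$ is a filtration and $G_j\in\mathcal G_{j+1}$, then almost surely infinitely many $G_j$ occur if and only if $\sum_j\Pr(G_j\mid\mathcal G_j)=\infty$.

## 2 A Serial Second Order Theorem

We first state a theorem in which the steps may be generated in any way.

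**Theorem 2.1 Serial second order theorem** *Let $n\ge2$, $f\in C^1(R^n)$ and $0<c\le1$. Let $\{x_i\}$ be a random sequence satisfying the following.*

**Decrease:** *For every $i$,*

$$\Delta_i\ge 2c\,t_i^2. \tag{2}$$

**Direction:** *For each $\delta>0$ there is $p(\delta)>0$ such that, for every $i$ and every $\mathcal F_i$-measurable pair $(w,w')$,*

$$\Pr\big(\min\{|w^Ts_i|,|w'^Ts_i|\}\le\delta\|s_i\|\ \big|\ \mathcal F_i\big)\ge p(\delta). \tag{3}$$

*Then, with probability one, either $\{x_i\}$ terminates at a stationary point, or every accumulation point $\bar x$ is stationary and $\nabla^2f(\bar x)$ is positive semidefinite whenever $f$ is $C^2$ near $\bar x$.*

The proof shows that, near a strict saddle, a bounded run of suitably oriented steps drives the gradient into a cone. Once it is there, condition (2) alone prevents it from tending to zero.

Fix a symmetric matrix $H$ with a negative eigenvalue. Let $H^\dagger$ be its pseudoinverse. Let $\Pi$ and $\Pi_0$ be the orthogonal projectors onto the span of its negative eigenspaces and onto its kernel. Put

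$$\Lambda=\max\{1,\|H\|,\|H^\dagger\|\},\qquad B=(-H\Pi)^{1/2},\qquad A=B^\dagger,\qquad \kappa=\frac{c^4}{1024\Lambda^2}.$$

Then $AB=\Pi$, $AH=-B$, and $\|A\|^2,\|B\|^2\le\Lambda$. Define

$$\nu(g)=\|Ag\|,\qquad m(g,s)=-g^Ts-\tfrac12s^THs.$$

**Definition 2.1 Favorable step** *For $g\ne0$, choose a pair $(u,u')$, Borel measurably in $g$, with $u$ in the range of $\Pi$ and*

$$\Pi g=\|\Pi g\|\,u,\qquad g-\Pi g=\|g-\Pi g\|\,u'.$$

*With $\theta=c/4$, put*

$$w=\frac{u'+\theta u}{\sqrt{1+\theta^2}},\qquad w'=\frac{u-\theta u'}{\sqrt{1+\theta^2}}.$$

*A step $s$ is favorable for $g$, relative to $(H,c)$, if $\min\{|w^Ts|,|w'^Ts|\}\le (c^2/32)\|s\|$. The zero step is also called favorable for $g=0$.*

**Lemma 2.1 One favorable step** *Let $g\ne0$ and $t=\|g\|+\|s\|$. If $s$ is favorable for $g$ and $m(g,s)\ge ct^2$, then $\nu(g+Hs)\ge\nu(g)+2\kappa t$.*

**Proof** Scale $g$ and $s$ so that $t=1$, keeping $u,u'$ fixed. Put $a=-u^Ts$ and $b=-u'^Ts$. Since $A(g+Hs)=Ag-Bs$,

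$$D:=\tfrac12\big(\nu(g+Hs)^2-\nu(g)^2\big)=\|\Pi g\|\,a+\tfrac12\|Bs\|^2.$$

The matrix $H+B^2$ is positive semidefinite, so

$$c\le m(g,s)\le D+\|g-\Pi g\|\,b.$$

If $b\le c/2$, this gives $D\ge c/2$.

If $b>c/2$, then $|w^Ts|\ge(b-\theta)/2>c/8$. Hence $|w'^Ts|\le c^2/32$, and so $|a-\theta b|\le c^2/16$. It follows that $a\ge c^2/16$. Since $a\le\|\Pi s\|\le\sqrt\Lambda\,\|Bs\|$, we obtain $D\ge a^2/(2\Lambda)\ge c^4/(512\Lambda)$.

In both cases $2D\ge c^4/(256\Lambda)$. Dividing by $\nu(g+Hs)+\nu(g)\le2\Lambda$ gives the result. □

Now let $U$ be an open ball on which $f$ is $C^2$ and $\|\nabla^2f-H\|\le\varepsilon$, where $\varepsilon\le\kappa/\Lambda$. Call step $i$ *regular* if $g_i\neq0$, both $x_i$ and $x_{i+1}$ lie in $U$, and (2) holds for this $i$. Define

$$q(g)=-\tfrac12g^TH^\dagger g,\qquad W(g)=q(g)-M\|\Pi_0g\|^2,\qquad M=8\Lambda/c^2.$$

We write $\nu_i,q_i,W_i$ for the values at $g_i$, and $z_i=\|\Pi_0g_i\|$.

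**Lemma 2.2 Entering and staying in the cone**

*(i) If step $i$ is regular and favorable, then $\nu_{i+1}\ge\nu_i+\kappa t_i$.*

*(ii) If step $i$ is regular and $W_i>0$, then $W_{i+1}>0$ and $\sqrt{W_{i+1}}\ge\sqrt{W_i}+\kappa t_i$.*

*(iii) There are $\varepsilon\in(0,\kappa/\Lambda]$ and an integer $T$, depending only on $c$ and $\Lambda$, such that $W_{i+T}>0$ whenever steps $i,\dots,i+T-1$ are regular and favorable.*

**Proof** For a regular step, Taylor's theorem gives

$$g_{i+1}=g_i+Hs_i+e_i,\qquad \|e_i\|\le\varepsilon t_i,\qquad m(g_i,s_i)\ge\Delta_i-\tfrac12\varepsilon t_i^2\ge ct_i^2.$$

Part (i) follows from Lemma 2.1 and $\|Ae_i\|\le\kappa t_i$.

Next, we have the identity

$$q(g+Hs)-q(g)=m(g,s)+(\Pi_0g)^Ts.$$

Because $\|g_i+Hs_i\|\le\Lambda t_i$, adding $e_i$ changes $q$ by at most $2\Lambda^2\varepsilon t_i^2\le ct_i^2/2$. Every regular step therefore satisfies

$$\|g_{i+1}\|\le2\Lambda t_i,\qquad z_{i+1}\le z_i+\varepsilon t_i,\qquad q_{i+1}\ge q_i+\tfrac c2t_i^2-z_it_i. \tag{4}$$

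(ii) If $W_i>0$, then $Mz_i^2\le\Lambda t_i^2/2$, so $z_i\le ct_i/4$. By (4),

$$W_{i+1}-W_i\ge\Big(\frac c4-3M\varepsilon\Big)t_i^2\ge\frac c8t_i^2.$$

Since $W(g)\le\Lambda\|g\|^2/2$, we also have $\sqrt{W_i}+\sqrt{W_{i+1}}\le3\Lambda^2t_i$. Divide, and use $c/(24\Lambda^2)\ge\kappa$.

(iii) Put $\rho=\kappa/(2\Lambda^2)$. Choose $\varepsilon\le\kappa/\Lambda$ so small that

$$\omega:=\tfrac c2\rho^2-2\varepsilon-(\Lambda+4M)\varepsilon^2>0,$$

and let $T=\lceil1/(\rho\varepsilon)\rceil$. Renumber so that $i=0$, and put $L=\sum_{j<T}t_j>0$.

By (i) and (4), $\kappa L\le\nu_T\le2\Lambda^2t_{T-1}$, so $t_{T-1}\ge\rho L$. For $1\le j<T$, part (i) also gives $t_j\ge\nu_j/\Lambda\ge\rho t_0$. Hence $L\ge T\rho t_0$, and so $t_0\le\varepsilon L$.

It follows that $q_0\ge-\Lambda\varepsilon^2L^2$ and, by (4), that $z_j\le2\varepsilon L$ for $j\le T$. Summing the last inequality of (4) gives

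$$W_T\ge-\Lambda\varepsilon^2L^2+\tfrac c2\rho^2L^2-2\varepsilon L^2-4M\varepsilon^2L^2=\omega L^2>0.\qquad\square$$

**Proof of Theorem 2.1** If the sequence has an accumulation point, the nonincreasing sequence $\{f(x_i)\}$ converges. By (2), $t_i\to0$, so all accumulation points are stationary.

Let $\bar x$ be a strict saddle near which $f$ is $C^2$, and put $H=\nabla^2f(\bar x)$. Take $\varepsilon$ and $T$ from Lemma 2.2(iii). Write $U_r$ for the open ball of radius $r$ about $\bar x$, and choose $r$ so that $U=U_{4r}$ is as required there. We show that almost surely a nonterminating sequence visits $U_r$ only finitely often. Countably many such balls cover all the saddles in question, so this will prove the theorem.

Let $G_i$ be the event that $x_i\in U_r$ and steps $i,\dots,i+T-1$ are favorable. By (3), $\Pr(G_i\mid\mathcal F_i)\ge p(c^2/32)^T$ when $x_i\in U_r$. Apply Lévy's lemma along each residue class modulo $T$. Almost surely, if $U_r$ is visited infinitely often, then infinitely many $G_i$ occur.

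Suppose that this happens for a nonterminating sequence. It has an accumulation point, so $t_j\to0$. Choose $i$ such that $G_i$ occurs and

$$t_j\le r\min\{1/T,\ \kappa/\Lambda\}\qquad\text{for all }j\ge i.$$

Then $x_i,\dots,x_{i+T}\in U_{2r}$, and $W_{i+T}>0$ by Lemma 2.2(iii).

If $x_{i+T},\dots,x_j\in U_{3r}$, then $x_{j+1}\in U$, and Lemma 2.2(ii) gives

$$\kappa\|x_{j+1}-x_{i+T}\|\le\sqrt{W_{j+1}}\le\Lambda\|g_{j+1}\|\le\kappa r.$$

Thus $x_{j+1}\in U_{3r}$. By induction all later steps are regular, and $W_j\ge W_{i+T}>0$ for all $j\ge i+T$. This contradicts $g_j\to0$. □

The following familiar steps can serve as the work of one processor.

**Example 2.1 Direction and stepsize choices** Let $\nabla f$ be Lipschitz with constant $K$, and let $\hat g\neq 0$ be the projection of $\nabla f(x)$ onto a subspace $V$. For a fixed $\gamma>0$, take $d\in V$ with

$$-\hat g^Td\ge\gamma\|\hat g\|^2,\qquad \|d\|\le\|\hat g\|/\gamma.$$

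This covers gradient directions and safeguarded Newton, quasi-Newton and conjugate directions. For $0\le\lambda\le\gamma^3/K$, the function $f(x+\lambda d)$ decreases, and

$$f(x)-f(x+\lambda d)\ge\lambda\gamma\|\hat g\|^2/2.$$

Fix $\bar\lambda>0$. Minimization over $[0,\bar\lambda]$, the first stationary point truncated at $\bar\lambda$, and the Armijo rule started at $\bar\lambda$ each give a decrease at least proportional to $\|\hat g\|^2$. Each also gives a step of length at most proportional to $\|\hat g\|$. Further descent steps within a fixed multiple of $\|\hat g\|$ from $x$ preserve both properties. Untruncated searches, and unrestricted further descent in $V$, preserve the first.

## 3 Parallel Second Order Theorems

Divide the variables into $k\ge2$ nonempty blocks. Let $X_\ell$ be the coordinate subspace of block $\ell$, with projector $E_\ell$. An orthogonal matrix $Q$ determines the subspaces and projectors

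$$V_\ell=QX_\ell,\qquad P_\ell=QE_\ell Q^T,\qquad \ell=1,\dots,k.$$

A *law* $\pi$ is a Borel probability measure on the orthogonal matrices.

**Algorithm 3.1 Parallel gradient distribution with law $\pi$** Start from any $x_0$. At $x_i$, stop if $g_i=0$. Otherwise perform the following.

**Distribution:** Draw $Q_i$ from $\pi$, independently of the history $\mathcal F_i$. Below, $V_\ell$ and $P_\ell$ refer to $Q_i$.

**Parallel steps:** Processor $\ell$ chooses $s_i^\ell\in V_\ell$, for $\ell=1,\dots,k$.

**Synchronization:** Let $x_{i+1}$ be one of the points $x_i+s_i^\ell$ with least value of $f$.

The choices may depend measurably on $f$, on the history, on $Q_i$ and on further randomness, all of which is included in $\mathcal F_{i+1}$. The law concentrated at $Q=I$ gives the algorithm of [12] with the best point as synchronization.

**Definition 3.1 Separating law** *For a pair $(w,w')$, let*

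$$\mu(Q;w,w')=\max_\ell\min\{\|P_\ell w\|,\|P_\ell w'\|\}.$$

*The matrix $Q$ separates the pair if $\mu=0$, that is, if no processor sees both vectors. A law is separating if every pair is separated by some matrix in its support.*

Our main theorem concerns processors that satisfy, for some $\alpha>0$,

$$f(x_i)-f(x_i+s_i^\ell)\ge\alpha\big(\|P_\ell g_i\|^2+\|s_i^\ell\|^2\big),\qquad\ell=1,\dots,k. \tag{5}$$

The bounded steps of Example 2.1 do so.

**Theorem 3.1 Parallel second order theorem**

*(a) Let $\pi$ be separating and $f\in C^1(R^n)$. For any starting point and any processors satisfying (5), the following holds with probability one. Either Algorithm 3.1 terminates at a stationary point, or every accumulation point $\bar x$ is stationary and $\nabla^2f(\bar x)$ is positive semidefinite whenever $f$ is $C^2$ near $\bar x$.*

*(b) Let $\pi$ not be separating. Then there are a quadratic $f$, processors satisfying (5), and a nonempty open set of starting points from which, with probability one, Algorithm 3.1 does not terminate and converges to a strict saddle.*

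**Proof** (a) Some $\ell$ has $\|P_\ell g_i\|^2\ge\|g_i\|^2/k$. By (5) and the synchronization,

$$\Delta_i\ge\alpha\max\{\|g_i\|^2/k,\ \|s_i\|^2\}\ge\alpha t_i^2/(4k).$$

This gives (2).

Fix $\delta>0$. Choose finitely many pairs such that every pair is within $\delta/2$ of one of them in both components. Since $\mu$ is continuous in $Q$ and $\pi$ is separating, each chosen pair has $\pi(\mu<\delta/2)>0$. Let $p(\delta)$ be the least of these probabilities. Moving both vectors by at most $\delta/2$ changes $\mu$ by at most $\delta/2$. Hence $\pi(\mu\le\delta)\ge p(\delta)$ for every pair.

Finally, $s_i$ lies in one of the $V_\ell$, so

$$\min\{|w^Ts_i|,|w'^Ts_i|\}\le\mu(Q_i;w,w')\,\|s_i\|. \tag{6}$$

Since $Q_i$ is independent of $\mathcal F_i$, condition (3) holds, and Theorem 2.1 applies.

(b) The support of $\pi$ is compact, so there are a pair $(w,w')$ and $\mu_0>0$ with $\mu\ge\mu_0$ on the support. Put $\tau=\mu_0^2/(32k)\le1/64$, and define

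$$a=w^Tx,\qquad b=w'^Tx,\qquad f(x)=\tfrac12(a^2-b^2),\qquad \Gamma=\{x: a>0,\ |b|\le4\tau a\}.$$

Let $x\in\Gamma$, let $Q$ be in the support, and choose $e=\pm1$ with $eb=|b|$. Since $\sum_\ell w^TP_\ell w'=0$, the numbers

$$m_\ell=\|P_\ell w\|\,\|P_\ell w'\|+e\,w^TP_\ell w'$$

have sum at least $\mu_0^2$. Take the first $\ell$ with $m_\ell\ge32\tau$. Both projections are then nonzero, and we put

$$d=\frac{P_\ell w}{\|P_\ell w\|}+e\,\frac{P_\ell w'}{\|P_\ell w'\|}\in V_\ell.$$

We have $\|d\|\le2$. The numbers $w^Td=m_\ell/\|P_\ell w'\|$ and $e\,w'^Td=m_\ell/\|P_\ell w\|$ therefore both lie in $[32\tau,2]$.

Processor $\ell$ takes the step $-\tau ad$. The new coordinates satisfy

$$(1-2\tau)a\le a_+\le(1-32\tau^2)a,\qquad -2\tau a\le eb_+\le(4\tau-32\tau^2)a.$$

Hence $|b_+|\le4\tau(1-2\tau)a\le4\tau a_+$, and the new point is in $\Gamma$. Moreover,

$$a^2-a_+^2\ge32\tau^2a^2,\qquad b^2-b_+^2\le2|b|\,|b-b_+|\le16\tau^2a^2.$$

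So $f$ falls by at least $8\tau^2a^2$.

Every other processor $j$ takes the step $-\tau^2P_jg$, where $g=\nabla f(x)$. Its decrease lies between $\frac12\tau^2\|P_jg\|^2$ and $2\tau^2\|P_jg\|^2$. Since $\|g\|^2\le2a^2$, all processors satisfy (5) with $\alpha=\tau^2/4$, and processor $\ell$ has the best point.

From any $x_0\in\Gamma$, the coordinate $a$ thus stays positive and decreases geometrically. The steps have length at most $2\tau a$, so they are summable. The limit has $a=b=0$ and is a strict saddle. □

The randomization, and the insistence on the best point, are needed only occasionally.

**Corollary 3.1 Occasional randomization** *Theorem 3.1(a) remains true if each iteration is performed as in Algorithm 3.1 only with a fixed probability $p_0>0$, decided independently of $\mathcal F_i$ and $Q_i$. The other iterations may be any steps satisfying (2) with a fixed $c>0$.*

**Proof** Condition (3) holds with $p_0p(\delta)$ in place of $p(\delta)$. □

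We now exhibit an inexpensive separating law. The *reflection law* is that of

$$Q=I-2vv^T,\qquad v\text{ uniform on the unit sphere of }R^n.$$

In the rotated variables, processor $\ell$ receives $E_\ell Qg=E_\ell g-2(v^Tg)E_\ell v$. This requires its usual partial gradient and one directional derivative. The vector $v$ plays a role similar to that of the forget-me-not directions of [8].

**Proposition 3.1 One reflection suffices and is minimal**

*(i) The reflection law is separating. For every pair and $0<\delta\le1$, with probability at least $(\delta/9)^n$ we have both $\operatorname{dist}(w,V_1)\le\delta$ and $\|P_1w'\|\le\delta$, and hence $\mu\le\delta$.*

*(ii) Under the reflection law, for every unit vector $a$ and $\delta>0$,*

$$\Pr\big(\min_\ell\operatorname{dist}(a,V_\ell)\le\delta\big)\le k(n+2)\delta^{1/3}.$$

*(iii) The support of every separating law has Hausdorff dimension at least $n-1$, which is the dimension of the set of reflections. In particular, no law supported on permutation matrices is separating.*

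**Proof** (i) Choose unit vectors $e\in X_1$ and $e'\in X_1^\perp$ such that $E_1w'$ is a multiple of $e$ and $(I-E_1)w$ is a multiple of $e'$. Let $Z$ be the plane they span. Write

$$w=\xi+u,\qquad w'=\xi'+u',\qquad u,u'\in Z,\qquad \xi,\xi'\perp Z.$$

Then $\xi\in X_1$ and $\xi'\in X_1^\perp$. So $\xi\perp\xi'$, and therefore $u\perp u'$.

Some reflection of the plane $Z$ takes $u$ to a multiple of $e$ and $u'$ to a multiple of $e'$. Extended by the identity on $Z^\perp$, it has the form $Q_0=I-2v_0v_0^T$. It satisfies $Q_0w\in X_1$ and $Q_0w'\perp X_1$. Being symmetric, $Q_0$ separates the pair.

If $\|v-v_0\|\le\delta/4$, then $\|Q-Q_0\|\le\delta$, which gives the two stated inequalities. The sphere is covered by at most $(1+8/\delta)^n\le(9/\delta)^n$ caps of radius $\delta/4$. Each such cap thus has probability at least $(\delta/9)^n$.

(ii) For a unit coordinate vector $e$ outside block $\ell$,

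$$\operatorname{dist}(a,V_\ell)\ge|e^TQa|=|v^TNv|,\qquad N=(e^Ta)I-ea^T-ae^T.$$

Since $Na=-e$ and $Ne=-a$, the matrix $N$ has an eigenvalue of modulus one. Write $v=G/\|G\|$ with $G$ standard Gaussian. In an eigenbasis, $G^TNG$ is $\pm G_1^2$ plus a term independent of $G_1$. The event $|G^TNG|\le\tau$ thus confines $|G_1|$ to an interval of length at most $\sqrt{2\tau}$, and so has probability at most $2\sqrt\tau$. Consequently

$$\Pr(|v^TNv|\le\delta)\le\Pr(\|G\|^2>\delta^{-1/3})+\Pr(|G^TNG|\le\delta^{2/3})\le(n+2)\delta^{1/3}.$$

Sum over $\ell$.

(iii) Let $Y$ be the set of pairs separated by $I$. It is a finite union of products of two spheres, each product having dimension $n-2$. If $\pi$ is separating, the Lipschitz map $(Q,y,y')\mapsto(Qy,Qy')$ takes $\operatorname{supp}\pi\times Y$ onto the manifold of all pairs, which has dimension $2n-3$. Lipschitz maps do not raise Hausdorff dimension. The Hausdorff dimension of a product is at most that of the first factor plus the upper box dimension of the second [7, Chapter 7]. Hence $2n-3\le\dim\operatorname{supp}\pi+n-2$. □

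Theorem 3.1 does not exclude exact termination at a saddle. By Proposition 3.1(ii), under the reflection law this has probability zero if the strict saddles are countable and $x_0$ is not one of them.

For Morse functions we can also drop the step length from (5) and allow forcing functions smaller than quadratic. What remains is condition (20) of [12]:

$$f(x_i)-f(x_i+s_i^\ell)\ge\sigma_\ell(\|P_\ell g_i\|),\qquad\ell=1,\dots,k. \tag{7}$$

It admits exact line searches and exact minimization over each subspace.

**Theorem 3.2 Convergence to a local minimizer** *Let $f\in C^3(R^n)$ and $\nabla f(x_0)\ne0$. Suppose that $S=\{x:f(x)\le f(x_0)\}$ is bounded and that the Hessian is nonsingular at every stationary point in $S$. Use the reflection law. Let the processors satisfy (7), with forcing functions such that, for some $\alpha>0$ and $0\le\beta<1$,*

$$\sigma_\ell(t)\ge\frac{\alpha t^2}{(\log\log(1/t))^\beta}\qquad\text{for all sufficiently small }t>0. \tag{8}$$

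*Then, with probability one, the whole sequence of Algorithm 3.1 converges to a local minimizer with positive definite Hessian.*

**Proof** The set $C$ of stationary points in $S$ is finite. By compactness and nonsingularity there is $K\ge1$ such that, for $x\in S$ and any nearest point $\bar x\in C$,

$$\|x-\bar x\|\le K\|\nabla f(x)\|,\qquad |f(x)-f(\bar x)|\le K\|\nabla f(x)\|^2. \tag{9}$$

Fix $\beta<\beta_1<\beta_2<1$ and put $\eta_i=(\log i)^{-\beta_1}$.

*Step 1: The gradient cannot become small too quickly.* For each $\bar x\in C$,

$$\|x_{i+1}-\bar x\|\ge\min_\ell\operatorname{dist}(\bar x-x_i,V_\ell).$$

By Proposition 3.1(ii), almost surely no iterate lies in $C$. Taking $\delta=i^{-6}$ there, the Borel–Cantelli lemma shows that almost surely

$$\|x_{i+1}-\bar x\|\ge i^{-6}\|x_i-\bar x\|\qquad\text{for all }\bar x\in C\text{ and all large }i. \tag{10}$$

On such a sample path, $\operatorname{dist}(x_i,C)$ is at least a positive multiple of $(i!)^{-6}$. By (9), $\|g_i\|\ge\sqrt k\,e^{-i^2}$ for large $i$.

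The values $f(x_i)$ decrease to a limit $f^*$. For each $i$, choose $\ell$ to maximize $\|P_\ell g_i\|$. This norm is bounded and is at least $\|g_i\|/\sqrt k$. Since $\Delta_i\to0$, condition (7) gives $g_i\to0$. Then (8) gives, for large $i$,

$$\Delta_i\ge\frac{\alpha\|g_i\|^2}{k(2\log i)^\beta}\ge\eta_i\|g_i\|^2.$$

*Step 2: The sequence converges.* Let $\bar x_i$ be a point of $C$ nearest to $x_i$. Since $C$ is finite, (9) shows that $f(\bar x_i)=f^*$ for large $i$. With $R_i=f(x_i)-f^*$, we obtain for large $i$

$$\eta_i\|g_i\|^2\le\Delta_i\le R_i\le K\|g_i\|^2,\qquad R_{i+1}\le(1-\eta_i/K)R_i. \tag{11}$$

Thus $R_i$, $\|g_i\|$ and $\|x_i-\bar x_i\|$ tend to zero faster than every power of $1/i$. Applying (10) with $\bar x=\bar x_{i+1}$ gives $\|x_i-\bar x_{i+1}\|\to0$. Hence $\bar x_i$ is eventually constant, and $\{x_i\}$ converges.

*Step 3: The limit is not a saddle.* Fix a strict saddle $\bar x\in C$ and put $H=\nabla^2f(\bar x)$. For large $i$, define

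$$c_i=(\log i)^{-2},\qquad \kappa_i=\frac{c_i^4}{1024\Lambda^2},\qquad T_i=\lceil(\log i)^{\beta_2}\rceil.$$

Let $G_i$ be the event that steps $i,\dots,i+T_i-1$ are favorable relative to $(H,c_i)$. By (6) and Proposition 3.1(i),

$$\Pr(G_i\mid\mathcal F_i)\ge(c_i^2/288)^{nT_i}\ge i^{-1/2}$$

for large $i$, because $T_i\log\log i=o(\log i)$. The windows that start at the squares $i=N^2$ are eventually disjoint, and $\sum 1/N$ diverges. By Lévy's lemma, almost surely infinitely many $G_i$ occur.

Suppose that $x_i\to\bar x$ on such a path, and take a large $i$ for which $G_i$ occurs. We have $\eta_j\ge\eta_i/2$ for $i\le j\le i+T_i$. For $i\le j<i+T_i$, inequalities (9) and (11) give

$$\|g_{j+1}\|^2\le\frac{2K}{\eta_i}\|g_j\|^2,\qquad \|s_j\|\le K\big(\|g_j\|+\|g_{j+1}\|\big).$$

Hence $t_j^2\le K'\|g_j\|^2/\eta_i$, where $K'$ depends only on $K$. Since $\beta_1<1$,

$$\Delta_j\ge\frac{\eta_i^2}{2K'}\,t_j^2\ge2c_it_j^2.$$

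By Step 2, all $x_j$ with $j\ge i$ lie in the ball of radius $1/i$ about $\bar x$. On this ball $\|\nabla^2f-H\|=O(1/i)\le\kappa_i/\Lambda$. The steps of the window are therefore regular, with $c=c_i$.

Lemma 2.2(i) now gives $\Lambda\|g_{i+T_i}\|\ge\nu_{i+T_i}\ge\kappa_i\|g_i\|$. Using both parts of (11),

$$\frac{\eta_i\kappa_i^2}{2K\Lambda^2}\le\frac{R_{i+T_i}}{R_i}\le\exp\Big(-\frac{(\log i)^{\beta_2-\beta_1}}{2K}\Big).$$

The left side is at least a positive constant times $(\log i)^{-17}$. The right side tends to zero faster than every power of $1/\log i$. This is a contradiction for large $i$.

Since $C$ is finite, almost surely the limit is not a strict saddle. Its Hessian is nonsingular, and hence positive definite. □

The iterated logarithm in (8) is not an artifact of the proof.

**Theorem 3.3 Failure at $\beta=1$** *Fix any partition into $k\ge2$ blocks and use the reflection law. There are a $C^\infty$ function $f$ with bounded level sets and only nondegenerate stationary points, and processors satisfying (7) with*

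$$\sigma_\ell(t)=t^2\eta(t),\qquad \eta(t)=\frac1{\log\log(e^e+1/t)},$$

*with the following property. From each point of a nonempty open set, Algorithm 3.1 converges to a strict saddle, without terminating, with probability at least $1/2$.*

**Proof** Put $p=180^{-n}$ and $h=p/128$. Take a smooth even function $\varphi$ with $\varphi(b)=-b^2/2$ on $[-1,1]$, such that $\varphi''$ is nondecreasing on $[0,\infty)$ and equals $1$ on $[2,\infty)$. For $x=(a,b)\in R^{n-1}\times R$, let

$$f(x)=h\big(\tfrac12\|a\|^2+\varphi(b)\big).$$

This function is coercive and satisfies $\|\nabla^2f\|\le h$. Its stationary points are a nondegenerate saddle at the origin and two nondegenerate minimizers.

Write $g=\nabla f(x)$, and call $-2\eta(\|g\|)P_\ell g$ the *short step* of processor $\ell$. The function $\eta$ is increasing and at most $1$. The decrease from a short step lies between $\eta(\|g\|)\|P_\ell g\|^2$ and $3\eta(\|g\|)\|P_\ell g\|^2$, so the step satisfies (7).

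The processors work in phases. A phase starts at a point $x_*=(a_*,b_*)$ with

$$0<r=\|x_*\|<1/2,\qquad |b_*|\le r/8.$$

At the current point $x=(a,b)$, put $d=(a/2,0)-x$. Call the iteration *good* if $\operatorname{dist}(d,V_1)\le\|d\|/20$. By Proposition 3.1(i), its conditional probability is at least $p$.

If the iteration is not good, all processors take short steps. If it is good, processor 1 takes the step $P_1d$, the others take short steps, and the phase ends. The phase *fails* if none of its first $N+1$ iterations is good, where $N=\lfloor1/(64h\eta(r))\rfloor$. After a failure, all steps are short.

While $\|x-x_*\|\le r/16$, we have $\|g\|=h\|x\|\le r$, and a short step has length at most $4hr\eta(r)$. Hence the first $N+1$ iterations of the phase all start within $r/16$ of $x_*$. At these points $|b|\le\|x\|/5$ and $\|d\|\le\|x\|$.

At a good iteration, $x'=x+P_1d=(a',b')$ is within $\|x\|/20$ of $(a/2,0)$. Therefore

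$$0.4\|x\|\le\|x'\|\le0.55\|x\|\le0.6r,\qquad |b'|\le\|x'\|/8,$$

and

$$f(x)-f(x')\ge(0.46-0.16)\,h\|x\|^2>3\|g\|^2.$$

So the step $P_1d$ satisfies (7) and beats every short step. The point $x'$ starts a new phase.

The conditional probability that a phase fails is at most

$$(1-p)^{N+1}\le e^{-2/\eta(r)}\le(\log(1/r))^{-2}.$$

Phase $j$ starts with $r\le0.6^j\|x_0\|$. The probability of any failure is thus at most

$$\sum_{j\ge0}\big(\log(1/\|x_0\|)+j/2\big)^{-2}.$$

This is below $1/2$ for all sufficiently small nonzero $x_0=(a_0,b_0)$ with $|b_0|<\|x_0\|/8$. If no phase fails, the iterates are nonstationary and tend to the origin. □

Finally, when saddles may be degenerate, the step length cannot be omitted from (5).

**Example 3.1 Long steps at a degenerate saddle** Take $R^4$ with two blocks of size two and the reflection law. Let $f=\frac12(a^2-b^2)$, where $a,b$ are the first two coordinates, and start at $(1,0,0,0)$.

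Let $\hat v$ consist of the first two coordinates of $v$. The upper left block of $Q$ is $I-2\hat v\hat v^T$, and $\|\hat v\|^2$ is uniform on $[0,1]$. So processor 1 can almost surely move from $(a,b)=(a,0)$ to $(a/2,0)$, by a step of length at most $a/|1-2\|\hat v\|^2|$. Its decrease is $\frac38\|g\|^2$. Processor 2 takes the step $-\frac14P_2g$, with a decrease between $\frac7{32}\|P_2g\|^2$ and $\frac9{32}\|P_2g\|^2$.

Both processors satisfy (7) with $\sigma_\ell(t)=t^2/5$, and processor 1 always has the best point. By the Borel–Cantelli lemma, almost surely $\|s_i\|\le i^22^{-i}$ for large $i$. The sequence therefore converges to a strict saddle.

## 4 Conclusion

Under the quadratic decrease condition (5), the second order version of the parallel gradient distribution theorem holds for all processors and all $C^2$ functions exactly when the law of the subspaces is separating. One random reflection provides this property with the fewest possible parameters. With this reflection, a $C^3$ Morse function, a bounded level set and a nonstationary starting point, the original forcing condition already gives almost sure convergence to a local minimizer. This holds for the forcing functions (8) with $\beta<1$ and fails at $\beta=1$.

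The results are asymptotic. The escape probabilities in the proofs are very small, and we claim no useful bound on the time needed to leave a saddle. Such bounds for specific processors, and the computational effect of the reflection, remain to be studied.
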